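\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ks}{\kappa_{\rm sc}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\title{The degree limit of Chebyshev filtered subspace iteration\\
in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The degree of a Chebyshev filter is usually limited so that its amplification
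$\Gamma$ across the search space stays below $\uu^{-1}$, where $\uu$ is the unit
round-off, or below $\uu^{-1/2}$ when CholeskyQR2 is used. We give a rounding
error analysis of the whole iteration for real symmetric matrices, without
locking and with one degree for all columns. Once the degree has been raised
gradually, the computed filtered block has column-scaled condition number at
most about $1+\uu\Gamma$, and the eigenvector errors follow the classical rate
bound down to about $\uu+\uu^2\Gamma$. Hence one pass of CholeskyQR suffices up
to $\Gamma\approx\uu^{-1}$, CholeskyQR2 up to $\uu^{-3/2}$, and shifted
CholeskyQR (after column scaling) or Householder QR up to $\uu^{-2}$. These
statements hide factors polynomial in the dimension, the degree, the number of
iterations and the secant of the starting angle. They need no gaps between the
wanted eigenvalues. The terms $\uu\Gamma$ and $\uu^2\Gamma$ cannot be improved.
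Under Gaussian errors they occur for every matrix that is large compared with
the block, and in true binary arithmetic they occur for some matrices and inputs.
\end{abstract}

\section{Introduction}

Chebyshev filtered subspace iteration alternates between a polynomial filter,
which runs very well on parallel machines, and an orthonormalization with a
Rayleigh--Ritz projection, which does not. One would like to use a high degree
and a cheap QR factorization. These two wishes conflict, because the filter
magnifies the first eigenvector of the search space by an exponentially larger
factor than the last one. We call the ratio $\Gamma$ of the two factors the
\emph{amplification}.

Di Napoli and Wu~\cite{DW} estimate the condition number of the filtered block by
a quantity of this kind, and use the estimate to choose among variants of
CholeskyQR in the ChASE library. Behind their rule lies a basic question. In a
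given precision, how large an amplification can the iteration tolerate with each
QR factorization, and what accuracy does it then reach? In this work we determine
the relevant powers of the unit round-off for the iteration without locking.
For each CholeskyQR variant, the admissible amplification exceeds its usual
range of condition numbers by a full factor $\uu^{-1}$, up to polynomial factors.

\subsection{Rounding errors in filtered subspace iteration: earlier work}

The method goes back to Rutishauser~\cite{Rut}, who already restricted the degree
to keep the filtered columns from becoming parallel. It is now a standard tool in
electronic structure calculations~\cite{Zhou,LT,Chase}. Levitt and
Torrent~\cite[\S5.3]{LT} state the commonly accepted limit: even if the columns
are rescaled, the amplification should stay well below $\uu^{-1}$.

Perturbation analyses point to the same limit. A rounding error of size $\uu$ in
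the direction of the first eigenvector leaves the filter with size $\uu\Gamma$,
measured against the weakest wanted component. Convergence theorems for additive
errors~\cite{HP,KRM} require such perturbations to be small, and so they do not
apply when $\Gamma>\uu^{-1}$. The analysis of the accelerated noisy power method
in~\cite{AEM} concerns an iteration that orthonormalizes after every product.

The closest earlier work is that of Horning and Nakatsukasa~\cite{HN} on rational
filters. They show that the damage done by an eigenvalue near a pole is repaired
in the second iteration, because the filtered block is then well conditioned
after column scaling. We take this idea from them. Their theorems concern one
strongly amplified eigenvalue, well separated from the others under the filter.
A Chebyshev filter produces all intermediate scales at once, and we need to
follow it into the range $\uu\Gamma\gg1$, where a computed column may have no
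correct digit.

\subsection{The iteration}

Let $A\in\R^{n\times n}$ be symmetric, with eigenvalues
$0\le\lambda_1\le\dots\le\lambda_n\le1$ and orthonormal eigenvectors
$x_1,\dots,x_n$. The search space has dimension $\ell<n$. For $0\le\alpha\le1/2$,
the filter of degree $m$ that damps $[\alpha,1]$ is
\begin{equation}\label{eq:filter}
 p(\lambda)=C_m(t(\lambda)),\qquad
 t(\lambda)=\frac{1+\alpha-2\lambda}{1-\alpha},
\end{equation}
where $C_m$ is the Chebyshev polynomial of the first kind. Hats mark computed
quantities. The iteration starts from the computed Ritz vectors $\hat V^{(0)}$ of
an initial subspace and repeats the following steps for $i=1,2,\dots$
\begin{enumerate}
\item Choose $\alpha_i$ and $m_i\ge1$, and compute
 $\hat Y^{(i)}\approx p_i(A)\hat V^{(i-1)}$ by the three-term recurrence.
\item Orthonormalize $\hat Y^{(i)}$.
\item Compute the Ritz vectors $\hat V^{(i)}$ from the resulting basis.
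\end{enumerate}
This is the ChASE loop without locking and without separate degrees for the
individual columns. Our results do not cover those two features.

\subsection{Condition number estimates and the choice of QR factorization}

All norms are Euclidean or spectral. Let $\ks(Y)$ be the condition number of $Y$
after its columns have been scaled to unit length. This number, rather than
$\kappa_2(Y)$, governs CholeskyQR. Our main result, Theorem~\ref{th:main}, gives
\begin{equation}\label{eq:informal}
 \ks(\hat Y^{(i)})\le \mathrm{poly}\cdot(\chi_i+\uu\,\Gamma_i)
\end{equation}
as long as the right-hand sides stay polynomially below $\uu^{-1}$. Here
$\Gamma_i$ is the amplification of the $i$th filter, and $\chi_i$ measures how
much stronger that filter is than the preceding one. One has $\chi_1\le\Gamma_1$,
and $\chi_i=1$ when a filter is repeated. The damped intervals must lie to the
right of $\lambda_\ell$. The theorem also proves convergence at the classical
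rate bound. With a repeated filter $p$, the error in $x_a$ decreases until it
reaches
\begin{equation}\label{eq:floor}
 \mathrm{poly}\cdot\Bigl(\uu+\uu^2\,\frac{p(\lambda_1)}{p(\lambda_a)}\Bigr).
\end{equation}
Table~\ref{tab} lists the consequences. If polynomial factors are ignored and $d$
is the largest degree with $\Gamma\le\uu^{-1/2}$, then CholeskyQR2 is safe for
the degrees $d,2d,3d,3d,\dots$

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & CholeskyQR & CholeskyQR2 & shifted CholeskyQR & Householder\\
\midrule
Range of $\kappa_2$, as in \cite{DW} & $1$ & $\uu^{-1/2}$ & $\uu^{-1}$ & any\\
Admissible $\Gamma$ & $\uu^{-1}$ & $\uu^{-3/2}$ & $\uu^{-2}$ & $\uu^{-2}$\\
\bottomrule
\end{tabular}
\caption{Amplification at which all $\ell$ vectors can be iterated, up to
polynomial factors, when the degree is raised as in Corollary~\ref{cor}. The
shifted variant is one shifted pass followed by CholeskyQR2, applied after
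column scaling.}
\label{tab}
\end{table}

Section~\ref{sec:2} proves that the recurrence is stable in a mixed
forward--backward sense, whatever the amplification. Section~\ref{sec:3} derives
\eqref{eq:informal} and \eqref{eq:floor}. Section~\ref{sec:4} proves matching
lower bounds, and Section~\ref{sec:5} concludes.

\section{Rounding errors in the vectors filtered by Chebyshev polynomials}
\label{sec:2}

In this section we state the assumptions on the arithmetic, recall why the usual
routines satisfy them, and describe the error made by the filter. We write
$a\lesssim b$ if $a\le Kb$ for an absolute constant $K$, and $a\asymp b$ if also
$b\lesssim a$. Arithmetic is binary, with no overflow or underflow.

\subsection{The error model}\label{sec:model}

Let $H=t(A)$, so that $\|H\|\le3$. We use two hypotheses with a common error
level $\eps\ge\uu$.

\begin{itemize}
\item[(F)] For each input column $v$, the computed vectors satisfy $y_0=v$,
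\[
 y_1=Hy_0+\xi_1,\qquad y_s=2Hy_{s-1}-y_{s-2}+\xi_s\quad(s\ge2),
\]
where $\|\xi_s\|\le\eps\max\{\|y_{s-1}\|,\|y_{s-2}\|\}$ and $y_{-1}=0$.
\item[(O)] At iteration $i$ there are a matrix $V^{(i)}$ with exactly orthonormal
columns and a diagonal matrix $\Theta^{(i)}$ such that
\[
 \|\hat V^{(i)}-V^{(i)}\|\le\eps,\qquad
 \|(V^{(i)})^TAV^{(i)}-\Theta^{(i)}\|\le\eps .
\]
If $i\ge1$, every column $y$ of $\hat Y^{(i)}$ also satisfies
$\dist(y,\Scal_i)\le\eps\|y\|$, where $\Scal_i=\range V^{(i)}$.
\end{itemize}

Hypothesis (F) holds with $\eps=O(n^{3/2}\uu)$ for ordinary matrix--vector
products. It also covers the scaled recurrence used in ChASE: dividing the $s$th
vector by the product of the computed scaling factors gives the form above.

For (O) we use the following published results on a block
$Y\in\R^{n\times\ell}$. Put $\varsigma=n\ell+\ell(\ell+1)$.
\begin{itemize}
\item Householder QR returns a matrix within $O(n\ell^{3/2}\uu)$ of an exact
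orthonormal factor of $Y+\Delta Y$. Each column of $\Delta Y$ has relative size
$O(n\ell\uu)$, and no condition on $Y$ is needed~\cite[\S19.3]{Higham}.
\item If $8\kappa_2(Y)\sqrt{\varsigma\uu}\le1$, then CholeskyQR runs to completion
with $\|\hat Q^T\hat Q-I\|\le5\kappa_2(Y)^2\varsigma\uu$, and CholeskyQR2 with
$\|\hat Q^T\hat Q-I\|\le6\varsigma\uu$. In both cases
$\|\hat Q\hat R-Y\|=O(\ell^{5/2}\uu)\|Y\|$~\cite{YNYF}.
\item If $96\kappa_2(Y)\varsigma\uu\le1$, then one pass with the shift
$11\varsigma\uu\|Y\|^2$, followed by CholeskyQR2, achieves the bounds stated for
CholeskyQR2~\cite{FKNYY}.
\end{itemize}
Multiplying the columns of $Y$ by powers of two does not change the computed
$\hat Q$ of unshifted CholeskyQR. This is the familiar scaling invariance of the
Cholesky factorization~\cite[Ch.~10]{Higham}. We may therefore assume that all
column norms lie in $[1,2)$. For the shifted variant we perform this scaling
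explicitly. Then $\kappa_2(Y)\le2\ks(Y)$, and the residual bounds hold column by
column.

Let $Q$ be the exact factor in the Householder case, and the polar factor of
$\hat Q$ otherwise. A backward stable solver for the projected eigenproblem
returns eigenvectors close to an orthogonal matrix $W$ that nearly diagonalizes
$Q^TAQ$. Taking $V^{(i)}=QW$ gives (O). Thus, whenever $2\ks(\hat Y^{(i)})$ lies
in the range of the routine,
\begin{equation}\label{eq:eps}
 \text{(O) holds with }\eps=n^{O(1)}\uu,\text{ or with }
 \eps=n^{O(1)}\ks(\hat Y^{(i)})^2\uu\text{ for one pass of CholeskyQR.}
\end{equation}

\subsection{Mixed stability of the three-term recurrence}

Let $U_s$ be the Chebyshev polynomial of the second kind, with $U_{-1}=0$. Put
$\rho(t)=1$ for $|t|\le1$ and $\rho(t)=|t|+\sqrt{t^2-1}$ otherwise. The
trigonometric and hyperbolic representations give
\begin{equation}\label{eq:cheb}
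 |C_s|\le\rho^s,\qquad |U_s|\le(s+1)\rho^s,\qquad
 |C_s|=\tfrac12(\rho^s+\rho^{-s})\ \text{ for }|t|\ge1 .
\end{equation}
The addition formulas give
\begin{equation}\label{eq:wronski}
 U_{s-j}C_m-C_sU_{m-j}=-C_{j-1}U_{m-s-1}\qquad(1\le j\le s\le m).
\end{equation}
A mixed stability result for the scalar recurrence, in which the argument is
perturbed, appears in~\cite{SSP}. We need a statement in which the matrix is
exact and only the vectors are perturbed. As in shadowing arguments for dynamical
systems, we move the rapidly growing errors to the beginning and the others to
the end. The dividing rate is the average growth rate of the computed vector
itself.

\begin{theorem}\label{th:mixed}
Let $H$ be any symmetric matrix. If \textup{(F)} holds and $m^2\eps\le1/12$, then
\[
 y_m=C_m(H)(v+\delta v)+\delta y,\qquad
 \|\delta v\|\le8m^2\eps\|v\|,\qquad
 \|\delta y\|\le4m^2\eps\max\{\|v\|,\|y_m\|\}.
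\]
\end{theorem}

\begin{proof}
Assume $v\ne0$. Define $\gamma\ge1$ by $\gamma^m\|v\|=\max\{\|v\|,\|y_m\|\}$, and
let $M=\max_{0\le s\le m}\gamma^{-s}\|y_s\|$. Then
$\|\xi_j\|\le\eps M\gamma^j$. The solution of the recurrence is
\begin{equation}\label{eq:duhamel}
 y_s=C_s(H)v+\sum_{j=1}^sU_{s-j}(H)\xi_j .
\end{equation}
Let $\Pi_-$ and $\Pi_+$ be the spectral projectors of $H$ for $\{\rho\le\gamma\}$
and $\{\rho>\gamma\}$. By \eqref{eq:cheb} and $\sum_{j=1}^m(m-j+1)\le m^2$,
\begin{equation}\label{eq:low}
 \|\Pi_-y_s\|\le\gamma^s(\|v\|+m^2\eps M).
\end{equation}

On the range of $\Pi_+$ the matrix $C_m(H)$ is invertible. Eliminating $\Pi_+v$
by means of the case $s=m$ of \eqref{eq:duhamel}, and using \eqref{eq:wronski},
we obtain
\[
 \Pi_+y_s=\frac{C_s}{C_m}(H)\,\Pi_+y_m-\sum_{j=1}^m g_{sj}(H)\,\Pi_+\xi_j,
 \qquad
 g_{sj}=\begin{cases}C_{j-1}U_{m-s-1}/C_m,&j\le s,\\
 C_sU_{m-j}/C_m,&j>s.\end{cases}
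\]
Where $\rho>\gamma$, we have $|g_{sj}|\le2(m-s)\rho^{j-s-2}$ for $j\le s$, and
$|g_{sj}|\le2(m-j+1)\rho^{s-j}$ for $j>s$. Both bounds are at most
$2(m-j+1)\gamma^{s-j}$. Also $|C_s/C_m|\le2\gamma^{s-m}$. Hence
\[
 \|\Pi_+y_s\|\le\gamma^s(2\|v\|+2m^2\eps M).
\]
Together with \eqref{eq:low} this gives $M\le3\|v\|+3m^2\eps M$, so
$M\le4\|v\|$. Now set
\[
 \delta v=\sum_{j=1}^m\frac{U_{m-j}}{C_m}(H)\,\Pi_+\xi_j,\qquad
 \delta y=\sum_{j=1}^mU_{m-j}(H)\,\Pi_-\xi_j .
\]
The asserted identity is \eqref{eq:duhamel} for $s=m$. By \eqref{eq:cheb},
$\|\delta v\|\le2m^2\eps M$ and $\|\delta y\|\le m^2\eps M\gamma^m$.
\end{proof}

\begin{remark}
The theorem explains the exponent $2$ in \eqref{eq:floor}. Normalize the filter
so that the weakest wanted component has size one. The error $\delta v$ can
inflate a column to size $\uu\Gamma$, but it only moves the input subspace
slightly. The loss of information comes from $\delta y$, whose size is $\uu$
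times that of the inflated column. The next section shows that these estimates
survive clustered eigenvalues and repeated Rayleigh--Ritz steps.
\end{remark}

\section{Bounding the condition number and the error of the computed vectors}
\label{sec:3}

Fix $k\le\ell$ and put $X=[x_1,\dots,x_k]$. We follow the approximations to these
$k$ eigenvectors. Statements about condition numbers use $k=\ell$. Throughout the
section, every filter has degree at most $m$ and satisfies
$\lambda_k\le\alpha\le1/2$.

\begin{definition}
The \emph{envelope}, the \emph{amplification} and the \emph{convergence ratios}
of a filter $p$ are
\[
 f(\lambda)=\frac{p(\min\{\lambda,\lambda_k\})}{p(\lambda_k)},\qquad
 \Gamma=f(\lambda_1),\qquad
 q_a=\frac{\max_{b>k}|p(\lambda_b)|}{p(\lambda_a)}\quad(a\le k).
\]
We write $F=f(A)$ and $G=p(A)/p(\lambda_k)$.
\end{definition}

The function $f$ is nonincreasing and at least $1$. Since $p(\lambda_k)\ge1$, we
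have $q_k\le1$ and $q_a=q_k/f(\lambda_a)$. The matrices $F$ and $G$ agree on
$\range X$. On its orthogonal complement, $F=I$ and $G$ has norm $q_k$. Finally,
$C_m'/C_m\le m^2$ on $[1,\infty)$ and $|t'(\lambda)|\le4$. As $e^{2/3}<2$, it
follows that
\begin{equation}\label{eq:slow}
 f(\lambda)\le2f(\lambda+\delta_m)\quad\text{for all }\lambda,
 \qquad \delta_m=\frac1{6m^2}.
\end{equation}
This property takes the place of assumptions on eigenvalue gaps.

\subsection{Computed Ritz vectors}

Let $V$ be an orthonormal matrix as in (O), and let $P=VV^T$. For a column $v$ of
$V$, put $\theta=v^TAv$ and $r=(A-\theta I)v$. Then $\|r\|\le1$. Moreover
$\|Pr\|\le\eps$, because $V^Tr$ is the off-diagonal part of a column of $V^TAV$.
The next two lemmas use the near orthogonality of $r$ to the search space, as do
the Ritz vector bounds in~\cite{Kny,Nak}.

\begin{lemma}\label{lem:res}
Let $0<\delta\le1$, let $\Pi$ be the spectral projector of $A$ for
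$(-\infty,\theta+\delta]$, and put $\zeta=\|\Pi(I-P)\|$. Then
\[
 \|r\|+\sqrt\delta\,\|(I-\Pi)v\|\lesssim\zeta+\eps/\sqrt\delta .
\]
\end{lemma}

\begin{proof}
The claim is trivial if $\zeta>1/2$, so assume $\zeta\le1/2$. Put $w=(I-\Pi)v$
and $\beta=w^T(A-\theta I)w=w^Tr$. On the range of $I-\Pi$, the eigenvalues of
$A-\theta I$ lie in $[\delta,1]$. Thus $\delta\|w\|^2\le\beta$ and
$\|(I-\Pi)r\|^2\le\beta$. Since $\|\Pi r\|\le\zeta\|r\|+\eps$, we get
$\|r\|\le2(\sqrt\beta+\eps)$. Using $v^T(I-P)=0$,
\[
 \beta=w^TPr-v^T\Pi(I-P)r
 \le\eps\sqrt{\beta/\delta}+2\zeta(\sqrt\beta+\eps).
\]
This quadratic inequality gives $\sqrt\beta\lesssim\zeta+\eps/\sqrt\delta$, and
the claim follows.
\end{proof}

\begin{lemma}\label{lem:col}
Let $\tau\ge\|(I-P)F\|+m\eps\Gamma$, so that in particular $\tau\ge1$. Then
\begin{enumerate}
\item $\|Fv\|\le2f(\theta)+6m^2\tau$;
\item $f(\theta)\,|v^Tz|\lesssim\|Fz\|+m\tau\|z\|$ for every $z\in\R^n$.
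\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|Fr\|\le\|F(I-P)\|+\Gamma\eps\le\tau$. If
$\lambda_a\ge\theta-\delta_m$, then $f(\lambda_a)\le2f(\theta)$ by
\eqref{eq:slow}. Otherwise $|x_a^Tv|\le|x_a^Tr|/\delta_m$. This proves the first
statement.

For the second, take $\delta=\delta_m$ in Lemma~\ref{lem:res}. By
\eqref{eq:slow}, $\|\Pi F^{-1}\|\le2/f(\theta)$. Hence
$f(\theta)|v^T\Pi z|\le2\|Fz\|$ and $\zeta\le2\tau/f(\theta)$. Since
$f(\theta)\le\Gamma$, the lemma gives
\[
 f(\theta)\|(I-\Pi)v\|\lesssim m\tau+m^2\eps\Gamma\lesssim m\tau .
\]
Adding the two contributions to $v^Tz$ completes the proof.
\end{proof}

\subsection{A single application of the filter}

The next proposition limits the cancellation that can occur among the computed
columns. It is essential that the bound is linear in $\tau$, and that $\tau$
multiplies $\|z\|$ but not $\|Fz\|$.

\begin{proposition}\label{prop}
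Let $\hat V$ and $V$ be as in \textup{(O)}, let $\tau$ be as in
Lemma~\ref{lem:col}, and let $\hat Y$ be computed from $\hat V$ under
\textup{(F)}. Assume that $\eta=\sqrt\ell\,m^2\eps$ is below a sufficiently small
absolute constant. Put $Y=\hat Y/p(\lambda_k)$, and let $D$ be diagonal with
entries $d_j=\max\{1,\|Ye_j\|\}$. Then there is a matrix $\tilde V$ with
$\|\tilde V-V\|\lesssim\eta$ such that, for all $c\in\R^\ell$ and $z=\tilde Vc$,
\begin{align}
 \|Yc-Gz\|&\lesssim\eta\,\|Dc\|,\label{eq:fw}\\
 \|Dc\|&\lesssim\sqrt\ell\,\bigl(\|Fz\|+m^2\tau\|z\|\bigr).\label{eq:key}
\end{align}
If the next subspace $\Scal'$ is obtained from $\hat Y$ under \textup{(O)}, then
also
\begin{equation}\label{eq:transport}
 \dist(Gz,\Scal')\lesssim\ell m^2\eps\,\bigl(\|Fz\|+m^2\tau\|z\|\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{th:mixed} to each column and divide by $p(\lambda_k)\ge1$.
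This gives $Y=G\tilde V+E$ and $\tilde V=V+\Delta$, where
$\|\Delta e_j\|\lesssim m^2\eps$ and $\|Ee_j\|\lesssim m^2\eps d_j$. Hence
$\|\Delta\|\lesssim\eta$, and \eqref{eq:fw} follows from the Cauchy--Schwarz
inequality.

Let $\theta_j$ be the Rayleigh quotient of the column $v_j$ of $V$. Absorbing the
term $\|Ee_j\|$ and using the first part of Lemma~\ref{lem:col}, we find
\[
 d_j\lesssim\|Fv_j\|+m^2\eps\Gamma\lesssim f(\theta_j)+m^2\tau .
\]
We may assume $\|\Delta\|\le1/2$, so $\|c\|\le2\|z\|$. Since
$c=V^Tz-V^T\Delta c$,
\[
 \|Dc\|\lesssim\Bigl(\sum_{j=1}^\ell f(\theta_j)^2|v_j^Tz|^2\Bigr)^{1/2}
 +(\Gamma\eta+m^2\tau)\|z\| .
\]
The second part of Lemma~\ref{lem:col} and the bound
$\Gamma\eta\le\sqrt\ell\,m\tau$ now give \eqref{eq:key}. Finally, (O) implies
$\dist(Yc,\Scal')\le\sqrt\ell\,\eps\|Dc\|$. Combining this with \eqref{eq:fw} and
\eqref{eq:key} proves \eqref{eq:transport}.
\end{proof}

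\subsection{The complete iteration}

Call $Z\in\R^{n\times k}$ \emph{normalized} if $X^TZ=I$. In that case
$\|Z\|\ge1$, and the columns of $Z-X$ are orthogonal to $\range X$.

\begin{lemma}\label{lem:norm}
If $Z$ is normalized and $\|E\|\le1/2$, then there is a normalized $Z'$ with the
same range as $Z+E$ such that $\|(Z'-Z)b\|\le4\|Z\|\,\|Eb\|$ for all $b\in\R^k$.
\end{lemma}

\begin{proof}
Take $Z'=(Z+E)(I+X^TE)^{-1}$. Then $\|Z'\|\le3\|Z\|$ and $Z'-Z=(I-Z'X^T)E$.
\end{proof}

Let $f_i$, $\Gamma_i$ and $q_{i,a}$ belong to the $i$th filter, and let $P_i$ be
the orthogonal projector onto $\Scal_i$. Assume that $X^TV^{(0)}$ has rank $k$,
and put
\[
 Z_0=V^{(0)}(X^TV^{(0)})^+,\qquad N=\|Z_0\|,\qquad
 \err_{0,a}=\|Z_0e_a-x_a\|.
\]
Thus $N$ is the secant of the largest principal angle between $\range X$ and
$\Scal_0$. The change of filter is measured by
\[
 \chi_1=\|(I-P_0)f_1(A)\|\le\Gamma_1,\qquad
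 \chi_i=\max_{a\le k}\frac{f_i(\lambda_a)}{f_{i-1}(\lambda_a)}\quad(i\ge2).
\]
All $\chi_i$ are at least $1$. Our estimate of the condition number and its
accumulated value are
\begin{equation}\label{eq:est}
 \kappa^{\rm est}_i=\ell m^2N\bigl(N\chi_i+\ell m^2\eps\,\Gamma_i\bigr),\qquad
 \psi_0=0,\quad\psi_i=q_{i,k}\,\psi_{i-1}+\kappa^{\rm est}_i .
\end{equation}

\begin{theorem}\label{th:main}
There are absolute constants $c_0,K_0>0$ with the following property. Suppose that
for $j=1,\dots,i$ we have $\lambda_k\le\alpha_j\le1/2$, $m_j\le m$, hypothesis
\textup{(F)}, and
\begin{equation}\label{eq:small}
 m^2\eps\,\psi_j\le c_0 .
\end{equation}
Suppose that \textup{(O)} holds at iterations $0,\dots,i-1$.
\begin{enumerate}
\item If $k=\ell$, then $\ks(\hat Y^{(i)})\le K_0\,\kappa^{\rm est}_i$.
\item If \textup{(O)} also holds at iteration $i$, then there are numbers
$\err_{j,a}$, for $1\le j\le i$ and $a\le k$, such that
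$\dist(x_a,\Scal_j)\le\err_{j,a}\le2N$ and
\begin{equation}\label{eq:rec}
 \err_{j,a}\le q_{j,a}\,\err_{j-1,a}
 +K_0Nm^2\eps\Bigl(\ell+\frac{\kappa^{\rm est}_j}{f_j(\lambda_a)}\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\tau_i=K_1(N\chi_i+\ell m^2\eps\Gamma_i)$. The constants $K_1,K_2\ge1$ are
fixed below. We show by induction that, at the start of iteration $i$, there is a
normalized $Z_{i-1}$ with columns in $\Scal_{i-1}$ and
\begin{equation}\label{eq:ind}
 \|Z_{i-1}-X\|\le N(1+K_2m^2\eps\psi_{i-1})\le2N,\qquad
 \|(I-P_{i-1})f_i(A)\|+m\eps\Gamma_i\le\tau_i .
\end{equation}
This holds for $i=1$. We define $\err_{j,a}=\|Z_je_a-x_a\|$.

Consider iteration $i$, and drop its index from $f$, $F$, $G$, $q_a$ and $\tau$.
Set
\[
 \omega=\ell m^4\eps N\tau=K_1m^2\eps\,\kappa^{\rm est}_i\le K_1c_0 .
\]
Both $\eta N$ and $\ell m^2\eps$ are at most $\omega$. We assume that $\omega$ is
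below a small absolute constant. Then Proposition~\ref{prop} applies with
$V=V^{(i-1)}$, and none of the implied constants below depends on $K_1$ or $K_2$.

\emph{Step 1: the backward error.}
The matrix $\tilde VV^TZ_{i-1}$ differs from $Z_{i-1}$ by $O(\eta N)=O(\omega)$.
Lemma~\ref{lem:norm} gives a normalized $\tilde Z$ with columns in
$\range\tilde V$ and
\begin{equation}\label{eq:tilde}
 \|\tilde Z-Z_{i-1}\|\lesssim N\omega,\qquad\|\tilde Z\|\lesssim N .
\end{equation}

\emph{Step 2: the condition number.}
Let $k=\ell$. Every $z=\tilde Vc$ then equals $\tilde ZX^Tz$, so
$\|z\|\lesssim N\|X^Tz\|\le N\|Gz\|$. Also $\|Fz\|\le\|Gz\|+\|z\|$. By
\eqref{eq:key} and \eqref{eq:fw},
\[
 \|Dc\|\lesssim\sqrt\ell\,m^2N\tau\|Gz\|
 \lesssim\sqrt\ell\,m^2N\tau\|Yc\|+\omega\|Dc\| .
\]
The last term can be absorbed. The column norms of $Y$ are at most $d_j$. So $Y$
with normalized columns has smallest singular value
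$\gtrsim(\sqrt\ell\,m^2N\tau)^{-1}$, while its norm is at most $\sqrt\ell$. Hence
$\ks(\hat Y^{(i)})\lesssim\ell m^2N\tau=K_1\kappa^{\rm est}_i$.

\emph{Step 3: the new subspace.}
Let $k\le\ell$ be arbitrary, and assume (O) at iteration $i$. Put
$F_X=\diag(f(\lambda_1),\dots,f(\lambda_k))$ and
$Z^\sharp=G\tilde ZF_X^{-1}$. This matrix is normalized, and
\begin{equation}\label{eq:sharp}
 \|(Z^\sharp-X)b\|\le q_k\|(\tilde Z-X)F_X^{-1}b\|\qquad(b\in\R^k).
\end{equation}
In particular $\|Z^\sharp\|\lesssim N$. The vector $z=\tilde ZF_X^{-1}b$
satisfies $Gz=Z^\sharp b$, $\|z\|\lesssim N\|F_X^{-1}b\|$ and
$\|Fz\|\le\|b\|+\|z\|$. Therefore \eqref{eq:transport} gives
\begin{equation}\label{eq:graded}
 \|(I-P_i)Z^\sharp b\|\lesssim\ell m^2\eps\|b\|+\omega\|F_X^{-1}b\| .
\end{equation}
So $\|(I-P_i)Z^\sharp\|\lesssim\omega$, and we can apply Lemma~\ref{lem:norm} to
$Z^\sharp$ and $E=-(I-P_i)Z^\sharp$. We obtain a normalized $Z_i$ with columns in
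$\Scal_i$. By \eqref{eq:tilde}--\eqref{eq:graded},
\[
 \|(Z_i-X)b\|\le q_k\|(Z_{i-1}-X)F_X^{-1}b\|
 +O(N)\bigl(\ell m^2\eps\|b\|+\omega\|F_X^{-1}b\|\bigr).
\]
The choice $b=e_a$ proves \eqref{eq:rec}. Taking the supremum over unit vectors
gives $\|Z_i-X\|\le q_k\|Z_{i-1}-X\|+O(N\omega)$. This yields the first part of
\eqref{eq:ind} for the next iteration, provided that $K_2$ is a large enough
multiple of $K_1$ and $K_2c_0\le1$.

\emph{Step 4: the next filter.}
Let $F_X'=\diag(f_{i+1}(\lambda_a))_{a\le k}$. Then $\|F_X'\|=\Gamma_{i+1}$,
$\|F_X^{-1}F_X'\|=\chi_{i+1}$, and $f_{i+1}(A)=XF_X'X^T+I-XX^T$. By
\eqref{eq:sharp} and \eqref{eq:graded},
\[
 \|(I-P_i)f_{i+1}(A)\|
 \le1+\|(Z^\sharp-X)F_X'\|+\|(I-P_i)Z^\sharp F_X'\|
 \lesssim N\chi_{i+1}+\ell m^2\eps\Gamma_{i+1}.
\]
This yields the second part of \eqref{eq:ind} if $K_1$ is a large enough absolute
constant. We choose $K_1$ first, then $K_2$ and $K_0$, and finally $c_0$.
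\end{proof}

\begin{remark}
For $\eps=0$, inequality \eqref{eq:rec} is the classical convergence bound. The
theorem is deterministic, so the intervals and degrees may depend on computed
data. Since $\psi_i\le\sum_{j\le i}\kappa^{\rm est}_j$, no gap is needed for a
finite run. If the ratios $q_{j,k}$ are at most $q<1$, then
$\psi_i\le\max_j\kappa^{\rm est}_j/(1-q)$, however long the run. With Householder
QR one may take $k<\ell$, and the filtered block may then be rank deficient.

The residuals used in the stopping test are controlled as well. If a Ritz value
satisfies $\theta+\delta<\lambda_{k+1}$ with $0<\delta\le1$, then
Lemma~\ref{lem:res} gives
\[
 \|r\|\lesssim\Bigl(\sum_{\lambda_a\le\theta+\delta}\err_{i,a}^2\Bigr)^{1/2}
 +\eps/\sqrt\delta .
\]
\end{remark}

\subsection{Admissible degrees for each QR factorization}

We now take $k=\ell$ and a fixed $\alpha\in[\lambda_\ell,1/2]$, and write
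$\rho_a=\rho(t(\lambda_a))$. Let $\nu=0$ for one pass of CholeskyQR, $\nu=1/2$ for
CholeskyQR2, and $\nu=1$ for the shifted variant with column scaling or for
Householder QR.

\begin{corollary}\label{cor}
There is an absolute constant $K$ with the following property. Run $J$ iterations
in floating-point arithmetic, with the routines of Section~\ref{sec:model} and
degrees $1\le m_1\le\dots\le m_J=m$. Put $m_0=0$ and $\Phi=(nmJN)^K$. Assume that
$\uu\le\Phi^{-2}$ and
\[
 \Bigl(\frac{\rho_1}{\rho_\ell}\Bigr)^{m_i-m_{i-1}}\le20+\frac{\uu^{-\nu}}{\Phi}
 \quad(1\le i\le J),\qquad
 \Bigl(\frac{\rho_1}{\rho_\ell}\Bigr)^{m}\le\frac{\uu^{-1-\nu}}{\Phi}.
\]
Then no factorization breaks down, and every $\hat V^{(i)}$ is within $\Phi\uu$ of
an orthonormal basis of $\Scal_i$. If $m_{i_0}=m$, then for $i_0\le i\le J$ and
$a\le\ell$,
\[
 \dist(x_a,\Scal_i)\le2N\,q_a^{\,i-i_0}
 +\Phi\Bigl(\uu+\uu^2\Bigl(\frac{\rho_1}{\rho_a}\Bigr)^m\Bigr),
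\]
where $q_a$ is the convergence ratio of the filter of degree $m$.
\end{corollary}

\begin{proof}
By \eqref{eq:cheb}, if $a\le b\le\ell$, then $p_i(\lambda_a)/p_i(\lambda_b)$ lies
between $\frac12(\rho_a/\rho_b)^{m_i}$ and $(\rho_a/\rho_b)^{m_i}$. Hence
\[
 \chi_i\le40+2\uu^{-\nu}/\Phi,\qquad\Gamma_i\le\uu^{-1-\nu}/\Phi .
\]

Let $\nu\ge1/2$, and take $\eps=n^{O(1)}\uu$ as in (F) and \eqref{eq:eps}. Since
$\uu^{-\nu}\ge\Phi$, we get
$\kappa^{\rm est}_i\le(nmN)^{O(1)}\uu^{-\nu}/\Phi$. For large $K$, condition
\eqref{eq:small} holds and $2K_0\kappa^{\rm est}_i$ is in the range of the
routine.

Let $\nu=0$. Put $\kappa_*=43K_0\ell m^2N^2$, and take
$\eps=n^{O(1)}\kappa_*^2\uu$ as in \eqref{eq:eps}. For large $K$ we have
$\ell m^2\eps\Gamma_i\le1$, and therefore $K_0\kappa^{\rm est}_i\le\kappa_*$.
Again \eqref{eq:small} holds, and $2\kappa_*$ is in the range of the routine.

In both cases, the first part of Theorem~\ref{th:main} and \eqref{eq:eps} show
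that (O) at iterations $0,\dots,i-1$ implies (O) at iteration $i$. So (O) holds
throughout. For $i>i_0$ we have $\chi_i=1$ and
$\Gamma_i/f_i(\lambda_a)\le(\rho_1/\rho_a)^m$. Iterating \eqref{eq:rec} from
$\err_{i_0,a}\le2N$ gives the last claim.
\end{proof}

\begin{remark}
For a uniformly random starting subspace, $N=O(\sqrt{n\ell})$ with probability
$0.99$, by the standard bounds on the extreme singular values of Gaussian
matrices~\cite{DS,SST}. The factor $\Phi$ is then polynomial in $n$, $m$ and $J$
for every admissible matrix $A$.
\end{remark}

\section{Sharpness of the bounds}\label{sec:4}

In this section we show in two ways that the terms $\uu\Gamma$ and $\uu^2\Gamma$
are necessary. The first result applies to general matrices and inputs but models
rounding errors as random. The second uses a special matrix and input, and holds
in true binary arithmetic.

\subsection{Random errors and arbitrary matrices}

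Suppose that the filter is evaluated exactly, and that errors arise only when its
input and output are stored. Let $\Omega,\Omega'\in\R^{n\times\ell}$ have
independent $\mathcal N(0,1/n)$ entries. For a fixed $V$ with orthonormal columns,
put
\[
 Y_0=p(A)(V+\uu\Omega),\qquad D=\diag(\|Y_0e_j\|),\qquad Y=Y_0+\uu\,\Omega'D .
\]

\begin{theorem}\label{th:random}
Let $n\ge100\ell$, $\uu\le1/4$ and $\lambda_\ell\le\alpha\le1/2$. With probability
at least $0.9$,
\[
 \ks(Y)\gtrsim\min\Bigl\{\frac1\uu,\
 \frac{\uu}{\ell\sqrt n}\,\frac{p(\lambda_1)}{p(\lambda_\ell)}\Bigr\},\qquad
 \dist(x_a,\range Y)\gtrsim\min\Bigl\{1,\
 \frac{\uu^2}{\ell\sqrt n}\,\frac{p(\lambda_1)}{p(\lambda_a)}\Bigr\}
 \quad\text{for all }a\le\ell .
\]
\end{theorem}

\begin{proof}
Each entry of $x_1^T(V+\uu\Omega)$ is Gaussian with variance $\uu^2/n$. So, with
probability at least $0.92$, all diagonal entries of $D$ are at least
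$d=\uu\,p(\lambda_1)/(10\ell\sqrt n)$. Let $\Pi$ project onto the orthogonal
complement of $\range[Y_0,x_1,\dots,x_\ell]$. It has rank at least $n-2\ell$ and
is independent of $\Omega'$. The singular values of an $n'\times\ell$ standard
Gaussian matrix lie within $\sqrt\ell+s$ of $\sqrt{n'}$, except with probability
$2e^{-s^2/2}$~\cite{DS}. Hence, with probability at least $0.99$,
\[
 \|\Omega\|\le2,\qquad\|\Omega'\|\le2,\qquad\sigma_{\min}(\Pi\Omega')\ge1/2 .
\]
On these events, every $c$ and $z=(V+\uu\Omega)c$ satisfy
\begin{equation}\label{eq:lb}
 \|z\|\le2\|Dc\|/d,\qquad\|Yc-p(A)z\|\le2\uu\|Dc\| .
\end{equation}

Choose $c\ne0$ so that $z$ is orthogonal to $x_1,\dots,x_{\ell-1}$. Then
$\|Yc\|\le2(p(\lambda_\ell)/d+\uu)\|Dc\|$. The column norms of $Y$ are at least
half of those of $Y_0$, and the first bound follows.

For the second bound, let $\sigma=\dist(x_a,\range Y)$, and assume $\sigma\le1/2$.
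Let $Yc$ be the orthogonal projection of $x_a$ onto $\range Y$. By \eqref{eq:lb},
\[
 \tfrac34\le x_a^TYc\le2\bigl(p(\lambda_a)/d+\uu\bigr)\|Dc\| .
\]
On the other hand,
$\sigma\ge\|\Pi Yc\|=\uu\|\Pi\Omega'Dc\|\ge\uu\|Dc\|/2$. Eliminating $\|Dc\|$
gives $\sigma\gtrsim\min\{1,\uu d/p(\lambda_a)\}$.
\end{proof}

Since $V$ is arbitrary, the theorem applies at every iteration, even if the input
consists of exact eigenvectors.

\subsection{Binary floating-point arithmetic}

We now make no statistical assumption. An \emph{extraction rule} is any map
$\Scal$ that assigns a subspace of dimension at most two to each floating-point
$n\times2$ matrix. Examples are the exact range, and the range of the factor
computed by any deterministic QR routine.

\begin{theorem}\label{th:ieee}
There is an absolute constant $c_1>0$ with the following property. Let
$n\ge3+\log_2(1/\uu)$, let $m$ be odd, and put $\alpha=1/2$, $\Gamma=C_m(3)$ and
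$\mu=40m^2\eps$. Assume that
\[
 \mu+\frac1{\mu\Gamma}\le\frac{c_1}{\sqrt n}.
\]
For every extraction rule $\Scal$ there are a symmetric matrix $A$ with
eigenvalues $0,\frac12,\frac34,\dots,\frac34$ and a floating-point matrix
$\hat V$ within $O(\mu)$ of $[x_1,x_2]$ such that the following holds. The exact
block $p(A)\hat V$ has the same range as $[x_1,x_2]$, but every floating-point
block $\hat Y$ computed under \textup{(F)} satisfies
\[
 \ks(\hat Y)\gtrsim\min\{\mu\Gamma,\ 1/\mu\},\qquad
 \dist\bigl(x_2,\Scal(\hat Y)\bigr)\gtrsim
 \frac1n\min\bigl\{\uu^2\Gamma,\ (\uu/\mu)^2\bigr\}.
\]
\end{theorem}

\begin{proof}
Take $x_1=(1,\dots,1)^T/\sqrt n$, and let $x_2\perp x_1$ be a unit vector to be
chosen. These vectors determine $A$. Since $t(\lambda)=3-4\lambda$ and $m$ is odd,
\[
 p(A)=\Gamma x_1x_1^T+x_2x_2^T .
\]
Let $\hat V$ be the rounded value of $[x_1-\mu x_2,\ x_2+\mu x_1]$. The statement
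about the exact block is clear.

In Theorem~\ref{th:mixed}, the backward error of each column and the rounding of
the input have total norm at most $\mu/2$. The forward error of a column
$\hat y_j$ is at most $\mu\max\{1,\|\hat y_j\|\}$. Consequently
$\hat y_j=a_jx_1+w_j$, where $w_j\perp x_1$ and
\begin{equation}\label{eq:shape}
 a_1\asymp\Gamma,\qquad a_2\asymp\mu\Gamma,\qquad
 \frac{\|w_1\|}{a_1}\lesssim\mu,\qquad
 \frac{\|w_2\|}{a_2}\lesssim\mu+\frac1{\mu\Gamma}.
\end{equation}
The constants do not depend on $x_2$ or on the implementation. The two normalized
columns differ by $O(\mu+1/(\mu\Gamma))$, which proves the bound on $\ks$.

Next we count the floating-point matrices that satisfy \eqref{eq:shape}. For
small $c_1$, all entries of $\hat y_1$ are $\asymp\Gamma/\sqrt n$, and all entries
of $\hat y_2$ are $\asymp\mu\Gamma/\sqrt n$. The first entry of each column
therefore has $O(1/\uu)$ possible values. Every other entry of $\hat y_j$ is
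within $2\|w_j\|$ of the first, in a range where floating-point numbers are spaced
$\gtrsim\uu a_j/\sqrt n$ apart. Given the first row, each further row thus has at
most $M$ possible values, where
\[
 M\asymp\frac{\sqrt n\,\mu}{\uu}\cdot
 \frac{\sqrt n}{\uu}\Bigl(\mu+\frac1{\mu\Gamma}\Bigr)
 =n\Bigl(\frac{\mu^2}{\uu^2}+\frac1{\uu^2\Gamma}\Bigr)\lesssim\uu^{-2}.
\]
So there are at most $L\asymp\uu^{-2}M^{n-1}$ such matrices.

For each of them, project $\Scal(\hat Y)$ onto $x_1^\perp$, and enlarge the result
to a plane in $x_1^\perp$ if necessary. This does not increase its distance from
$x_2$. Let $x_2$ be uniformly distributed on the unit sphere of $x_1^\perp$. Its
squared distance from a fixed plane has the distribution
$\mathrm{Beta}(\frac{n-3}2,1)$, so the distance is at most $\sigma$ with
probability $\sigma^{n-3}$. By a union bound, some $x_2$ has distance more than
$\sigma=(2L)^{-1/(n-3)}$ from all the planes. Finally,
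$2L\lesssim\uu^{-6}M^{n-3}$ and $n-3\ge\log_2(1/\uu)$. Hence $\sigma\gtrsim1/M$,
which is the claimed bound.
\end{proof}

When $\eps=n^{O(1)}\uu$, the ratio $\uu/\mu$ is inverse polynomial in $n$ and $m$.
For $\Gamma\ge\uu^{-2}$, a single application of the filter therefore turns an
error $(nm)^{O(1)}\uu$ into an error of at least $(nm)^{-O(1)}$, whichever
deterministic QR routine follows.

\section{Summary and conclusions}\label{sec:5}

In this work we analyzed Chebyshev filtered subspace iteration in floating-point
arithmetic, including the range in which the amplification exceeds the reciprocal
of the unit round-off. Two facts drive the analysis. The three-term recurrence
behaves like an exact filter with slightly perturbed input and output. The
Rayleigh--Ritz step then produces a basis whose filtered columns suffer only
limited cancellation, even when eigenvalues cluster. Together they replace the
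estimate $\Gamma$ by $\chi+\uu\Gamma$ as the criterion for selecting a QR
factorization, and give the error level $\uu+\uu^2\Gamma$.

The lower bounds show that, up to polynomial factors, full accuracy cannot be
guaranteed beyond $\Gamma=\uu^{-1}$, and that the last vector of the search space
can be lost beyond $\Gamma=\uu^{-2}$. When all $\ell$ vectors are to be resolved,
Householder QR therefore allows no larger exponent than shifted CholeskyQR with
column scaling. For the unshifted variants, sharpness means that the scaled
condition number leaves their range beyond the limits of Table~\ref{tab}. A
particular run may still succeed there.

The polynomial factors are worst-case bounds, and for large problems in double
precision they can exceed the gain $\uu^{-1}$. The results thus determine the
exponents of $\uu$ but not numerical switching thresholds. Calibrating those
requires experiments, which we have not performed. Locking and column-dependent
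degrees would need a separate analysis.

\end{document}
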